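# The Redundancy Penalty of FSMRank Controls Its Generalization Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—FSMRank learns a linear ranking model from $p$ document pairs under a weighted $\ell_1$ constraint of radius $C$. Its objective includes a redundancy penalty of weight $\lambda_1$, built from absolute sample correlations between features. The known generalization bounds for this problem grow with $C$, and in high dimension they do not vanish once $C\ge\sqrt p$. We show that the redundancy penalty alone prevents overfitting. For every data distribution, all stationary points have, with high probability, $\ell_1$ norm $O(p^{1/4}\lambda_1^{-3/4})$, up to an additive term that is polylogarithmic in the dimension. For $\lambda_1\le1\le C$, the generalization error is therefore at most $\min\{C,p^{1/4}\lambda_1^{-3/4}\}/\sqrt p$ up to logarithmic factors, whenever this quantity is at most one. We prove a lower bound of the same order for the global minimizers. The main tool is a distribution-free strengthening of the Welch bound for random samples.**

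***Index Terms*—Feature selection, generalization bound, learning to rank, small-ball probability, Welch bound.**

## I. Introduction

Ranking systems describe documents by many features, and these are often noisy or nearly duplicated. Feature selection methods for ranking therefore favor features that are important on their own and dissimilar from one another [2].

Lai *et al.* [1] combined both criteria with the ranking loss in one optimization problem, called FSMRank. Importance enters through a weighted $\ell_1$ constraint of radius $C$. Similarity enters through a penalty $\frac{\lambda_1}{2}w^TAw$, where $A$ contains the absolute Pearson correlations of the features on the training set. For $d$ features and $p$ independent pairs, their Theorem 3 bounds the generalization error by $O(d^{3/2}/\sqrt p)$, with a constant that increases in both $C$ and $\lambda_1$.

General results on linear prediction [3], [4] reduce the dependence on $d$ to a logarithm. However, they treat the whole $\ell_1$ ball as the hypothesis class. They do not show that FSMRank generalizes when the constraint is loose and $d\ge p$.

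In this paper, we prove that it does, and we determine the rate up to logarithmic factors. The reason is the sampling noise in $A$. Sample correlations fluctuate at the scale $p^{-1/2}$, and their absolute values cannot cancel. Thus $w^TAw$ contains a hidden penalty of the form $\|w\|_1^2/\sqrt p$. The difficulty is to prove this for all $w$ simultaneously, with no assumption on how the features depend on one another. Table I compares the resulting bound with the earlier ones.

**TABLE I.** Generalization error for $\lambda_1=1$, $C\ge1$ and $p\le d\le p^{O(1)}$, with logarithmic factors omitted.

| Source | Bound |
|---|---|
| Lai *et al.* [1, Th. 3] | $(Cd^{3/2}+C^2d)/\sqrt p$ |
| Kakade *et al.* [3] | $C^2/\sqrt p$ |
| Srebro *et al.* [4] | $C/\sqrt p+C^2/p$ |
| Theorem 3 (upper bound) | $\min\{C,p^{1/4}\}/\sqrt p$ |
| Theorem 4 (lower bound) | $\min\{C,p^{1/4}\}/\sqrt p$ |

Section II reviews earlier work. Section III states the upper bounds, Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the appendices.

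## II. Related Work

### A. Generalization Bounds for Ranking

Pairwise ranking has been analyzed through $U$-statistics [6] and algorithmic stability [7]. Tewari and Chaudhuri [8] gave query-level bounds under an $\ell_1$ constraint, and Rejchel [9] proved oracle inequalities for ranking with a Lasso penalty.

With independent pairs, the problem reduces to linear prediction. The Rademacher bounds of [3], [5] and the optimistic bound of [4] then apply. Up to logarithmic factors, the latter is the best earlier distribution-free bound that we know for this problem. We use both as cited results. Our contribution is to show that they can be applied with a much smaller radius, and that the resulting rate is optimal.

### B. Penalties Based on Feature Correlations

Quadratic redundancy terms appear in quadratic programming feature selection [10]. Takada *et al.* [11] studied least squares with a family of penalties that includes the one considered here. Their rates assume a sparse linear model, a restricted eigenvalue condition, and a sufficiently large $\ell_1$ penalty.

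The closest idea is the self-regularization of nonnegative least squares, due to Slawski and Hein [12] and Meinshausen [13]. They observed that a quadratic form which dominates a multiple of $\|w\|_1^2$ on the nonnegative orthant acts as an $\ell_1$ penalty. In their work, this domination is a condition on the design. We prove that, for absolute sample correlations, a version of it holds under every distribution.

Our proof adapts the double sample of Vapnik and Chervonenkis [15] and Maurey's sampling argument [16]. It also needs a small-ball inequality for the $\ell_1$ norm, which we prove. Related inequalities governed by a stable rank appear in [18], [19], and replacing a norm by a better concentrated seminorm is a device used in [20].

## III. Our Results

### A. Optimization Formulation

We work in the setting of [1, Th. 3]. A document has a feature vector $\hat X\in[0,1]^d$, which is extended to $X=[\hat X;-\hat X]$. The training set consists of $p\ge2$ i.i.d. triples $(X_k,X_k',y_k)$, where $y_k\in\{\pm1\}$ is the preference. The two documents of a pair may be dependent. Put
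$$\xi_k=y_k(X_k-X_k'),\qquad \bar f(w)=\frac1p\sum_{k=1}^p(1-\langle w,\xi_k\rangle)_+^2,$$
and let $f(w)$ be the expected loss on a fresh pair. For $\lambda_1>0$ and $C\in(0,\infty]$, the problem [1, eq. (4)] is
$$\min_{w\in\mathbb R_+^{2d},\ \sum_jw_j/s_j\le C}\ \bar\ell(w)=\bar f(w)+\frac{\lambda_1}2w^TAw.\tag{1}$$
The prediction error is $\ell(w)=f(w)+\frac{\lambda_1}{2}w^TAw$, so the generalization error is $\ell(w)-\bar\ell(w)=f(w)-\bar f(w)$.

A matrix of absolute correlations need not be positive semidefinite, so we do not assume that (1) is convex. Call a feasible $w$ *admissible* if
$$\bar\ell(w)\le1\qquad\text{and}\qquad\partial_j\bar\ell(w)\le1/p\ \text{ whenever }w_j>0.\tag{2}$$
Every Karush–Kuhn–Tucker point, and hence every local or global minimizer, is admissible. Indeed, such a point has $\partial_j\bar\ell(w)\le0$ on its support. Since $A$ has nonnegative entries, $t\mapsto\bar\ell(tw)$ is convex, and so $\bar\ell(w)\le\bar\ell(0)=1$. Likewise, all stationary points of the penalized form [1, eq. (2)] are admissible with $C=\infty$.

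The letters $K$ and $c$ denote positive absolute constants that may change from line to line. For a confidence parameter $\theta\in(0,1)$, we write
$$\Lambda=\log(4dp/\theta)>2.$$

### B. Importance and Similarity Measures

The importance scores $s_j\in(0,1]$ may depend on the data in any way. Let $\sigma_j$ be the standard deviation of feature $j$ over the $2p$ training documents, counted with multiplicity. Let $PC_{ij}$ be the Pearson correlation of features $i$ and $j$ over the same documents. Features with $\sigma_j=0$ have no such correlation and receive weight zero.

FSMRank takes $A_{ij}=|PC_{ij}|$. Our upper bounds hold for every symmetric $A$ with $A_{ij}\ge|PC_{ij}|$.

For $w\ge0$, the matrix $(\sqrt{w_iw_j}\,PC_{ij})$ is positive semidefinite, has trace $\|w\|_1$, and has rank at most $2p$. This gives the Welch bound [14]
$$\|w\|_1^2\le2p\sum_{i,j}w_iw_jPC_{ij}^2\le2p\;w^TAw.\tag{3}$$
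Orthogonal designs show that (3) has the right order for a fixed sample. A random sample does much better.

*Theorem 1:* For every distribution, the following holds with probability at least $1-\theta$. For all $\sigma\in(0,1]$ and all $w\in\mathbb R_+^{2d}$ supported on $\{j:\sigma_j\ge\sigma\}$,
$$\|w\|_1^2\le K\min\Big\{p,\ \frac{\sqrt p}{\sigma}+\frac{\Lambda^2}{\sigma^2}\Big\}\;w^TAw.$$

Appendix I contains the proof.

### C. Norm of the Learned Models

Theorem 1 is weaker for features of small variance. Such features also have little effect on the loss, so a stationary point gives them little weight. Balancing these two effects removes any condition on the variances.

*Theorem 2:* On the event of Theorem 1, every admissible $w$ satisfies $\|w\|_1\le KR_0$, where
$$R_0=\frac{p^{1/4}}{\lambda_1^{3/4}}+\frac{\Lambda\log\Lambda}{\lambda_1}.$$

Appendix II contains the proof.

For comparison, (2) gives $w^TAw\le2/\lambda_1$. Together with the constraint, (3), and $w^TAw\ge\|w\|_2^2$, this yields only
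$$\|w\|_1\le C':=\min\Big\{C,\ 2\sqrt{\min\{d,p\}/\lambda_1}\Big\}.\tag{4}$$

### D. Generalization Analysis

The next theorem is our main result.

*Theorem 3:* Let
$$R=\min\{C',R_0\},\qquad\Gamma=\frac{(1+R)^2\big(\log^3p\,\log(4d)+\log(4/\theta)\big)}{p}.$$
For every distribution, with probability at least $1-\theta$, every admissible $w$ satisfies both
$$\ell(w)\le\bar\ell(w)+K\Big(\sqrt{\bar f(w)\,\Gamma}+\Gamma\Big)\tag{5}$$
and
$$\ell(w)\le\bar\ell(w)+KR(1+R)\sqrt{\frac{\log(4d/\theta)}{p}}.\tag{6}$$

Appendix III contains the proof.

Since $R\le C$, the bound (6) is never worse than [1, Th. 3], up to an absolute constant. When $C'\le R_0$, Theorem 3 reduces to what [3] and [4] give. The improvement occurs when $R_0$ is smaller. For example, take $\lambda_1=1$, $C\ge\sqrt p$ and $p\le d\le p^{O(1)}$. The earlier bounds do not tend to zero, even with the radius (4). Since $\bar f(w)\le1$, (5) gives $O(p^{-1/4}\log^2p)$ for fixed $\theta$.

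The result also holds when all pairs are formed from one set of documents, as in [6], [7].

*Corollary 1:* Let $(X_a,Y_a)$, $a=1,\dots,2p$, be i.i.d. documents with relevance labels, and put $y_{ab}=\operatorname{sign}(Y_a-Y_b)$. Let $\bar f(w)$ be the average of $|y_{ab}|(1-y_{ab}\langle w,X_a-X_b\rangle)_+^2$ over all $a\ne b$, and let $f(w)$ be its expectation. Then Theorems 1 and 2 and the bound (5) remain valid.

This is also proved in Appendix III.

## IV. Lower Bounds

### A. Optimality of the Rate

*Theorem 4:* There are absolute constants $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $\lambda_1\in(0,1]$, $C\in[1,\infty]$, $s_j=1$ and $A_{ij}=|PC_{ij}|$. Put
$$R_*=\min\{C,\ p^{1/4}\lambda_1^{-3/4},\ \sqrt p\}.$$
There is a distribution with $d\le p$ features such that, with probability at least $c$, every global minimizer $w$ of (1) satisfies
$$\|w\|_1\ge cR_*\qquad\text{and}\qquad\ell(w)-\bar\ell(w)\ge cR_*/\sqrt p.$$

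Appendix IV contains the proof.

Thus the exponents of $p$, $C$ and $\lambda_1$ in (5) are optimal throughout this range when $R_*<\sqrt p$. In particular, there is a threshold for $C=\infty$ and polynomially many features. The generalization error tends to zero in probability, uniformly over distributions, if $\lambda_1\ge p^{-1/3+\epsilon}$ for a fixed $\epsilon>0$. It fails to do so if $\lambda_1\le p^{-1/3}$.

### B. Effect of the Sampling Noise

Theorem 3 becomes false if the sample correlations are replaced by the true ones.

*Proposition 1:* Let $\lambda_1\le1$, $C=\infty$ and $d=8p$, and let $A$ contain the absolute population correlations. For some distribution, any global minimizer of (1) has expected generalization error at least $3/4$.

*Proof:* Take $y=1$, $\hat X=(\mathbf 1+z)/2$ and $\hat X'=(\mathbf 1-z)/2$, with $z$ uniform on $\{\pm1\}^d$. Jensen's inequality gives $f(w)\ge1$ for all $w$.

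Let $v=d^{-1}\sum_kz_k$ and $w^\circ=[v_+;v_-]$. The $d$ original features are uncorrelated, so $(w^\circ)^TAw^\circ=\|v\|_2^2$, which has mean $p/d$. Also, $\mathbb E(1-\langle v,z_k\rangle)^2=(p-1)/d$. Hence a minimizer $w$ satisfies $\mathbb E\bar f(w)\le\mathbb E\bar\ell(w^\circ)\le2p/d=1/4$. ∎

## V. Conclusion

The noise in the similarity matrix of FSMRank imposes an implicit $\ell_1$ constraint on all stationary points. This gives a distribution-free generalization bound that remains useful without the explicit constraint, and whose polynomial dependence on $p$, $C$ and $\lambda_1$ is optimal. We have not determined the exact logarithmic factors, and we have not treated long document lists with arbitrary dependence inside a query.

## Appendix I: Proof of Theorem 1

Throughout this appendix, $\varepsilon$ is a vector of independent uniform signs. We use the following form of Talagrand's inequality.

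*Lemma 1 ([17]):* If $F$ is convex and $L$-Lipschitz for the Euclidean norm, then $\Pr(|F(\varepsilon)-\mathbb EF(\varepsilon)|\ge t)\le2e^{-ct^2/L^2}$ for all $t>0$.

For a nonzero matrix $M$, let $\rho(M)$ be the largest Euclidean norm of a row, and let
$$\operatorname{sr}(M)=\|M\|_F^4/\|M^TM\|_F^2.$$

*Lemma 2:* For every nonzero matrix $M$ and every vector $V$,
$$\Pr\Big(\|V+M\varepsilon\|_1\le\frac{\|M\|_F^2}{10\rho(M)}\Big)\le2e^{-c\operatorname{sr}(M)}.$$

*Proof:* We may delete zero rows. Let $\rho_i$ be the row norms, and put $T=\sum_i\rho_i^2$, $\Sigma=MM^T$ and $U=\|\Sigma\|_F=\|M^TM\|_F$. Define
$$\mathcal Y=\{y:\ |y_i|\le\rho_i\ \text{for all }i,\ \|M^Ty\|_2\le4U\},\qquad N(x)=\sup_{y\in\mathcal Y}\langle y,Mx\rangle.$$
Then $N$ is a seminorm, and $N(x)\le\sum_i\rho_i|(Mx)_i|$.

Let $g$ be a standard Gaussian vector, and set $y_i(g)=\rho_i\operatorname{sign}((Mg)_i)$. Grothendieck's identity gives
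$$\mathbb E\,y_i(g)y_j(g)=\frac2\pi\rho_i\rho_j\arcsin\frac{\Sigma_{ij}}{\rho_i\rho_j},$$
which is at most $|\Sigma_{ij}|$ in absolute value. Therefore $\mathbb E\|M^Ty(g)\|_2^2\le U^2$, and $\Pr(y(g)\notin\mathcal Y)\le1/16$. The variable $\langle y(g),Mg\rangle=\sum_i\rho_i|(Mg)_i|$ has mean $\sqrt{2/\pi}\,T$ and $L_2$ norm at most $T$. By the Cauchy–Schwarz inequality,
$$\mathbb EN(g)\ge(\sqrt{2/\pi}-1/4)T\ge0.54\,T.$$

Write $g=g'+g''$, where $g'$ is $g$ clipped coordinatewise to $[-2,2]$. The coordinates of $g''$ are independent and centered, with variance $\mathbb E(|g_1|-2)_+^2<0.012$. Hence $\mathbb EN(g'')\le0.11\,T$. Symmetry and convexity give $\mathbb EN(g')\le2\,\mathbb EN(\varepsilon)$. It follows that $\mathbb EN(\varepsilon)\ge T/5$.

Finally, $F(x)=\sup_{y\in\mathcal Y}\langle y,V+Mx\rangle$ is convex and $4U$-Lipschitz, and $F(x)\le\rho(M)\|V+Mx\|_1$. As $\mathcal Y$ is symmetric, $F(x)+F(-x)\ge2N(x)$. So $\mathbb EF(\varepsilon)\ge T/5$, and Lemma 1 with $t=T/10$ finishes the proof. ∎

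Now fix real functions $g_1,\dots,g_D$ of a document, with $D\le e^{3\Lambda}$, that do not depend on the sample. Write $x\in k$ when $x$ is one of the two documents of pair $k$, and define
$$Z_k(i,j)=\frac12\sum_{x\in k}g_i(x)g_j(x),\qquad G=\frac1p\sum_{k=1}^pZ_k.$$
Let $I=(i_1,\dots,i_m)$ and $J=(j_1,\dots,j_m)$ lie in $\{1,\dots,D\}^m$, and let $S$ be a set of pairs. Denote by $M(I,J,S)$ the $m^2\times|S|$ matrix whose entry in row $(\alpha,\beta)$ and column $k\in S$ is $Z_k(i_\alpha,j_\beta)$.

*Lemma 3:* There is an absolute constant $K_0\ge1$ such that the following holds with probability at least $1-\theta$. For all $m,I,J,S$ such that $M=M(I,J,S)$ is nonzero and $\operatorname{sr}(M)\ge K_0m\Lambda$,
$$p\sum_{\alpha,\beta}|G(i_\alpha,j_\beta)|>\frac{\|M\|_F^2}{20\rho(M)}.\tag{I.1}$$

*Proof:* Draw $2p$ i.i.d. pairs and independent signs $\varepsilon_1,\dots,\varepsilon_{2p}$. With probability at least $1/(2p+1)$, exactly $p$ signs are positive. Conditionally on this event, the pairs with positive sign are distributed as the training set, and $2pG=\sum_{k\le2p}(1+\varepsilon_k)Z_k$.

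Fix the $2p$ pairs and $(m,I,J)$, leaving the signs unconditioned. Consider the sets $S\subseteq\{1,\dots,2p\}$ whose matrix is nonzero and has $\operatorname{sr}(M)\ge K_0m\Lambda$. If there are none, no violation is possible. Otherwise, choose one that maximizes $\|M\|_F^2/\rho(M)$. Call it $S^*$ and its matrix $M^*$. This choice does not depend on the signs.

A violation of (I.1) for $(m,I,J)$, with any $S$, implies
$$\sum_{\alpha,\beta}\Big|\sum_{k\le2p}(1+\varepsilon_k)Z_k(i_\alpha,j_\beta)\Big|\le\frac{\|M^*\|_F^2}{10\rho(M^*)}.$$
Condition on the signs outside $S^*$. By Lemma 2, this inequality has probability at most $2e^{-cK_0m\Lambda}$. The failure probability for the training set is therefore at most
$$(2p+1)\sum_{m\ge1}2D^{2m}e^{-cK_0m\Lambda}.$$
If $cK_0\ge10$, this is at most $e^{-\Lambda}\le\theta$. ∎

The next lemma passes from finite lists of indices to arbitrary weights.

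*Lemma 4:* Assume the event of Lemma 3, and let $b\ge1$. Let $u$ be a probability vector supported on indices $j$ with
$$1\le G_{jj}\le5\qquad\text{and}\qquad\frac1{2p}\sum_xg_j(x)^4\le b^2,$$
where $x$ ranges over the training documents. Then
$$q:=\sum_{i,j}u_iu_j|G_{ij}|\ge\frac{c}{b\sqrt p+b^2\Lambda^2}.$$

*Proof:* The sample is fixed, and all indices $i,j$ lie in the support of $u$. Put
$$\kappa(x,x')=\sum_ju_jg_j(x)g_j(x'),\qquad\omega(x,x')=\sum_ju_jg_j(x)^2g_j(x')^2.$$
The Cauchy–Schwarz inequality gives $|G_{ij}|\le5$ and
$$\sum_kZ_k(i,j)^2\le\frac12\sum_xg_i(x)^2g_j(x)^2\le pb^2.\tag{I.2}$$

*First, we choose $S$.* Let $h_k=\frac12\sum_{x\in k}\kappa(x,x)$, so that $\sum_kh_k\ge p$. The pairs with $h_k\le1/2$ contribute at most $p/2$ to this sum. Since $\sum_{i\ge0}2^{-i/3}<5$, there is $H\in\{1,2,4,\dots\}$ such that $S=\{k:H/2<h_k\le H\}$ satisfies
$$\sum_{k\in S}h_k\ge pH^{-1/3}/10.$$
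Write $x\in S$ for the documents of these pairs. Define
$$\Omega(i,j)=\sum_{k\in S}Z_k(i,j)^2,\qquad t=\frac1p\sum_{i,j}u_iu_j\Omega(i,j).$$
Then
$$pt=\frac14\sum_{k\in S}\sum_{x,x'\in k}\kappa(x,x')^2\ge\frac14\sum_{x\in S}\kappa(x,x)^2\ge\frac12\sum_{k\in S}h_k^2\ge\frac{pH^{2/3}}{40}.\tag{I.3}$$
With (I.2), this shows that $1/40\le t\le b^2$ and $H^2\le(40t)^3$.

For $x,x'\in S$, we have $\kappa(x,x')^2\le\kappa(x,x)\kappa(x',x')\le4H^2$. The sum of $\kappa(x,x')^2$ over all training documents equals $4p^2\sum_{i,j}u_iu_jG_{ij}^2\le20p^2q$. Hence
$$\sum_{x,x'\in S}\kappa(x,x')^4\le80H^2p^2q.\tag{I.4}$$
By (I.2) and (I.3), we also have
$$\sum_{x,x'\in S}\omega(x,x')^2=\sum_{i,j}u_iu_j\Big(\sum_{x\in S}g_i(x)^2g_j(x)^2\Big)^2\le2pb^2\sum_{x\in S}\kappa(x,x)^2\le8p^2b^2t.\tag{I.5}$$

*Second, we choose $I$ and $J$.* Put $K_1=128K_0$ and $m=\lceil K_1b^2\Lambda/t\rceil$. Since $t\le b^2$, we have $m\le2K_1b^2\Lambda/t$. Draw the $2m$ entries of $I$ and $J$ independently from $u$, and let $M=M(I,J,S)$. By (I.2), $\rho(M)\le b\sqrt p$.

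The variable $m^{-2}\|M\|_F^2=m^{-2}\sum_{\alpha,\beta}\Omega(i_\alpha,j_\beta)$ has mean $pt$. Two summands are independent unless they share $\alpha$ or $\beta$, and each has second moment at most $pb^2\cdot pt$. The variance is thus at most $2p^2b^2t/m$. By Chebyshev's inequality, the variable is below $pt/2$ with probability at most $8b^2/(mt)\le1/4$.

Let $\kappa_I(x,x')=m^{-1}\sum_\alpha g_{i_\alpha}(x)g_{i_\alpha}(x')$, and define $\kappa_J$ in the same way. These are independent, and each has second moment at most $\kappa^2+\omega/m$. Moreover,
$$m^{-2}(M^TM)_{kl}=\frac14\sum_{x\in k,\,x'\in l}\kappa_I(x,x')\kappa_J(x,x').$$
Jensen's inequality, (I.4) and (I.5) give
$$m^{-4}\,\mathbb E\|M^TM\|_F^2\le\frac14\sum_{x,x'\in S}\Big(\kappa(x,x')^2+\frac{\omega(x,x')}m\Big)^2\le40H^2p^2q+\frac{4p^2b^2t}{m^2}=:E.$$
Also, $\sum_{\alpha,\beta}|G(i_\alpha,j_\beta)|$ has mean $m^2q$. By Markov's inequality and a union bound, some choice of $I$ and $J$ satisfies
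$$\|M\|_F^2\ge\frac{m^2pt}2,\qquad\|M^TM\|_F^2\le4m^4E,\qquad\sum_{\alpha,\beta}|G(i_\alpha,j_\beta)|\le4m^2q.\tag{I.6}$$

*Third, we apply Lemma 3.* Put $K_2=640\cdot40^3$. From (I.6) and $H^2\le(40t)^3$,
$$\frac{m\Lambda}{\operatorname{sr}(M)}\le m\Lambda\Big(K_2tq+\frac{64b^2}{tm^2}\Big)\le2K_1K_2b^2\Lambda^2q+\frac1{2K_0}.$$
If $q>1/(4K_0K_1K_2b^2\Lambda^2)$, the lemma holds. Otherwise $\operatorname{sr}(M)\ge K_0m\Lambda$. Then (I.1) and (I.6) give $4pm^2q>m^2pt/(40b\sqrt p)$, and so $q>1/(6400\,b\sqrt p)$. ∎

*Proof of Theorem 1:* Apply Lemma 3 to the functions $x\mapsto(x_j-\mu)/\tau$, where $j\le2d$, $\mu\in p^{-2}\mathbb Z\cap[-1,1]$, and $\tau$ is a power of two in $[1/(2\sqrt p),1]$. There are at most $12dp^3\le e^{3\Lambda}$ of them.

By (3) and homogeneity, it suffices to prove the second bound in the minimum for $\sigma\ge p^{-1/2}$ and $\|w\|_1=1$. For each $j$ in the support of $w$, choose $\tau_j$ with $\tau_j\le\sigma_j<2\tau_j$. Choose $\mu_j$ whose difference $e_j$ from the sample mean satisfies $|e_j|\le p^{-2}$. For the corresponding functions,
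$$G_{ij}=\frac{\sigma_i\sigma_jPC_{ij}+e_ie_j}{\tau_i\tau_j}.$$
Thus $1\le G_{jj}\le5$ and $|G_{ij}|\le4A_{ij}+4p^{-3}$. These functions are bounded by $4/\sigma$, so their empirical fourth moments are at most $80/\sigma^2$. Lemma 4 with $b=9/\sigma$, followed by (3), gives
$$\frac{c}{\sqrt p/\sigma+\Lambda^2/\sigma^2}\le4w^TAw+4p^{-3}\le6\,w^TAw.\qquad∎$$

## Appendix II: Proof of Theorem 2

*Proof:* Let $w$ be admissible and $\sigma\ge p^{-1/2}$. Let $v$ be the restriction of $w$ to any set of features with $\sigma_j\le2\sigma$, and put $Q=v^TAv$. Since $A$ has nonnegative entries,
$$Q\le v^TAw\le w^TAw\le2/\lambda_1.$$
Centering both documents of each pair at the sample mean gives
$$\frac1p\sum_k\langle v,\xi_k\rangle^2\le4\sum_{i,j}v_iv_j\sigma_i\sigma_jPC_{ij}\le16\sigma^2Q.$$
By the Cauchy–Schwarz inequality,
$$|\langle\nabla\bar f(w),v\rangle|\le8\sigma\sqrt{\bar f(w)\,Q}.\tag{II.1}$$
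Condition (2) gives $\bar f(w)\le1$ and $\lambda_1v^TAw+\langle\nabla\bar f(w),v\rangle\le\|v\|_1/p$. Using (3), we obtain $\lambda_1Q\le8\sigma\sqrt Q+\sqrt{2Q/p}$. Therefore
$$\sqrt Q\le10\min\{\sigma/\lambda_1,\ \lambda_1^{-1/2}\}.\tag{II.2}$$

For each power of two $\sigma\in[p^{-1/2},1]$, let $v^\sigma$ be the restriction of $w$ to $\{j:\sigma\le\sigma_j<2\sigma\}$. The remaining features have $\sigma_j<2p^{-1/2}$. By (3) and (II.2), their total weight is at most $15/\lambda_1$. Theorem 1 and (II.2) give
$$\|v^\sigma\|_1\le K\min\Big\{\sqrt p,\ \frac{p^{1/4}}{\sqrt\sigma}+\frac\Lambda\sigma\Big\}\cdot\min\Big\{\frac\sigma{\lambda_1},\ \frac1{\sqrt{\lambda_1}}\Big\}.$$
We sum this over three ranges.

1) For $\sigma\le\Lambda/\sqrt p$, each term is at most $K\sqrt p\,\sigma/\lambda_1$. The sum is at most $K\Lambda/\lambda_1$.

2) For $\Lambda/\sqrt p<\sigma<\Lambda^2/\sqrt p$, we have $p^{1/4}/\sqrt\sigma\le\Lambda/\sigma$. There are at most $1+\log_2\Lambda$ terms, each at most $K\Lambda/\lambda_1$.

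3) For $\sigma\ge\Lambda^2/\sqrt p$, each term is at most $Kp^{1/4}\min\{\sqrt\sigma/\lambda_1,(\sigma\lambda_1)^{-1/2}\}$. These bounds decay geometrically on both sides of $\sigma=\sqrt{\lambda_1}$, so their sum is at most $Kp^{1/4}\lambda_1^{-3/4}$.

Adding the contributions gives $\|w\|_1\le KR_0$. ∎

## Appendix III: Proofs of Theorem 3 and Corollary 1

We use two published bounds. In both, $f$ and $\bar f$ are the expected and empirical losses for an i.i.d. sample of size $p$, and $\mathcal R_p$ is the worst-case Rademacher complexity of the class of predictors. The loss takes values in an interval of length $b$. Each bound holds for all predictors simultaneously with probability at least $1-\delta$.

*Lemma 5 ([3], [5]):* If the loss is $L$-Lipschitz in the prediction, then
$$f\le\bar f+2L\mathcal R_p+b\sqrt{\log(1/\delta)/(2p)}.$$

*Lemma 6 ([4, Th. 1]):* If the loss is nonnegative and its derivative in the prediction is $H$-Lipschitz, then
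$$f\le\bar f+K\Big(\sqrt{\bar f\gamma}+\gamma\Big),\qquad\gamma=H\mathcal R_p^2\log^3p+\frac{b\log(1/\delta)}p.$$

*Proof of Theorem 3:* Replacing $\theta$ by $\theta/3$ changes $R_0$ by at most a constant factor. By Theorem 2 and (4), with probability at least $1-\theta/3$, all admissible models lie in the $\ell_1$ ball of the deterministic radius $r=KR$.

Since $\|\xi_k\|_\infty\le1$, this ball has $\mathcal R_p\le r\sqrt{2\log(4d)/p}$ [3]. On $[-r,r]$, the squared hinge loss has $L=2(1+r)$, $H=2$ and $b\le\min\{(1+r)^2,4r(1+r)\}$. Lemmas 6 and 5 with $\delta=\theta/3$ give (5) and (6), respectively. ∎

*Proof of Corollary 1:* We use Hoeffding's averaging argument [21]. Each fixed perfect matching $\pi$ of the documents yields $p$ i.i.d. pairs, with empirical loss $\bar f_\pi$. The function $\bar f$ is the average of the $\bar f_\pi$.

Theorem 1 involves only the documents, so it applies through any one matching. Inequality (II.1) holds for each $\bar f_\pi$, and hence for $\bar f$ by Jensen's inequality. So Theorem 2 holds as well.

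Take $r=KR$ as above. For $\eta\in(0,1]$, let
$$\Psi_\pi=\sup_{\|w\|_1\le r}\big(f(w)-(1+\eta)\bar f_\pi(w)\big),$$
and define $\Psi$ in the same way with $\bar f$. Put $a=K(1+r)^2/p$ and $L_p=\log^3p\,\log(4d)$. Lemma 6 and the arithmetic–geometric mean inequality give $\Pr(\eta\Psi_\pi/a-L_p>\tau)\le e^{-\tau}$ for all $\tau>0$. Hence
$$\mathbb E\exp\big((\eta\Psi_\pi/a-L_p)/2\big)\le2.$$
Since $\Psi$ is at most the average of the $\Psi_\pi$, it satisfies the same inequality.

Apply Markov's inequality and a union bound over the powers of two $\eta\in[1/(2p),1]$. With probability at least $1-\theta/2$, we get $\Psi\le K\Gamma/\eta$ for all of them. An admissible $w$ has $\bar f(w)\le1$, and $\Gamma\ge1/p$. We can therefore choose $\eta$ within a factor of two of $\min\{1,(\Gamma/\bar f(w))^{1/2}\}$, which gives (5). ∎

## Appendix IV: Proof of Theorem 4

*Proof:* We construct a distribution in which many weak features are useful, but all of them fail together on rare pairs.

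*Step 1: The distribution.* Let $c_0\le1$ be a small absolute constant, to be fixed last, and let $p\ge c_0^{-2}$. Define
$$R'=\min\{C,\ p^{1/4}\lambda_1^{-3/4},\ c_0\sqrt p\},\qquad B'=\min\{1/\lambda_1,R'\},$$
$$B=\lfloor B'\rfloor,\qquad m=\lfloor(R'/B')^2\rfloor,\qquad d=Bm,\qquad r=B\sqrt m.$$
If $B'=R'$, then $m=1$. Otherwise $m\le\sqrt{\lambda_1p}$. In both cases,
$$\max\{1,R'/3\}\le r\le R',\qquad\lambda_1B\le1,\qquad Bm^2\le p,\qquad d\le p.\tag{IV.1}$$

Split the features into $B$ blocks of size $m$. Take $y=1$, $\hat X=(\mathbf 1+z)/2$ and $\hat X'=(\mathbf 1-z)/2$, with $z$ drawn as follows.

With probability $\pi=1/(16r^2)$, the pair is *rare* and $z=-\mathbf 1$. Otherwise it is *ordinary*: $z$ equals $\zeta\in\{\pm1\}^m$ on a uniformly chosen block and is zero elsewhere. With probability $1/2$, the coordinates of $\zeta$ are i.i.d. signs of mean $0$. Otherwise they are i.i.d. signs of mean $m^{-1/2}$.

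Thus $\mathbb E\zeta=\mathbf 1/(2\sqrt m)$ and $\mathbb E\zeta\zeta^T\preceq2I$. Also, $\langle v,\zeta\rangle$ has subgaussian norm at most $K\|v\|_2$ for every $v$.

For a model $w$, put $\hat w_j=w_j-w_{d+j}$ and $W=\sum_{j\le d}\hat w_j$. Let $\hat\pi$ be the fraction of rare pairs in the sample. Let $f_0$ and $\bar f_0$ be the expected and empirical losses on ordinary pairs. Then
$$f=(1-\pi)f_0+\pi(1+W)_+^2,\qquad\bar f=(1-\hat\pi)\bar f_0+\hat\pi(1+W)_+^2.\tag{IV.2}$$
In Steps 2–4, we condition on which pairs are rare and assume $\hat\pi\le\pi$. There are then $n\ge p/2$ i.i.d. ordinary pairs.

*Step 2: The ordinary pairs.* We claim that, with probability at least $0.9$,
$$|f_0(w)-\bar f_0(w)|\le\delta f_0(w)\quad\text{for all }w,\qquad\delta:=K_3r/\sqrt p,\tag{IV.3}$$
where $K_3$ does not depend on $c_0$.

For a block $\beta$ and $a=(a_0,a')$ in the unit ball of $\mathbb R^{1+m}$, let
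$$\psi_{\beta,a}=\mathbb 1\{\text{block }\beta\text{ is chosen}\}\,(a_0-\langle a',\zeta\rangle)_+^2.$$
Subgaussianity gives $\mathbb E|\psi_{\beta,a}-\psi_{\beta,\tilde a}|^k\le k!\,(K\|a-\tilde a\|_2)^k/B$ for all $k\ge2$. By Bernstein's inequality [22, Th. 2.10], except with probability $2e^{-\tau}$, the empirical mean of this difference deviates from its expectation by at most
$$K\|a-\tilde a\|_2\big(\sqrt{\tau/(Bn)}+\tau/n\big).$$

For $i\ge1$, take a $2^{-i}$-net of the unit ball with at most $(3\cdot2^i)^{m+1}$ points, and take $\{0\}$ for $i=0$. Apply the last bound with $\tau=KiBm$ to all blocks and all pairs of points from nets $i-1$ and $i$ at distance at most $3\cdot2^{-i}$. For large $K$, the total failure probability is at most $0.1$. Summing over $i$ bounds the deviation of every $\psi_{\beta,a}$ by
$$K\big(\sqrt{m/n}+Bm/n\big)\le K\sqrt{m/p},$$
where we used $B\sqrt m\le\sqrt p$.

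Let $\hat w_\beta$ be the part of $\hat w$ in block $\beta$. By homogeneity,
$$|f_0-\bar f_0|\le K\sqrt{m/p}\,\sum_\beta(1+\|\hat w_\beta\|_2^2).$$
The symmetric half of the law of $\zeta$ gives $f_0\ge(4B)^{-1}\sum_\beta(1+\|\hat w_\beta\|_2^2)$. This proves (IV.3).

*Step 3: The similarity matrix.* Each original feature has sample mean $1/2$. For $i,j\le d$, we therefore have
$$A_{ij}=\frac{|\sum_kz_{ki}z_{kj}|}{\sqrt{n_in_j}},\qquad n_i=\#\{k:z_{ki}\ne0\}.$$
By Chebyshev's inequality, every block is chosen at least $n/(2B)\ge p/(4B)$ times, except with probability $4B^2/n\le8c_0^2\le0.1$.

We now separate the rare pairs, the diagonal entries, and the off-diagonal entries within blocks. Using (IV.1),
$$\mathbb E\sum_{i,j\le d}\Big|\sum_kz_{ki}z_{kj}\Big|\le d^2p\pi+\frac{dn}B+Bm^2\Big(\frac n{2Bm}+\sqrt{\frac nB}\Big)\le\frac{3dp}B.$$
By Markov's inequality, with probability at least $0.8$, no feature is constant and
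$$\sum_{i,j\le d}A_{ij}\le120\,d.\tag{IV.4}$$

*Step 4: The minimizers have large norm.* Assume (IV.3) and (IV.4). Put $t=1/256$, and take $c_0$ so small that $\delta\le t/12$.

Let $w^\circ_j=t/\sqrt m$ for $j\le d$, and let the other coordinates be zero. This model is feasible, because $\|w^\circ\|_1=tr\le C$. It has $f_0(w^\circ)\le1-t+2t^2$, and its penalty is at most $60\lambda_1Bt^2\le60t^2$. Also, $\hat\pi((1+tr)^2-1)\le t/8+t^2/16$. Hence every global minimizer $w$ satisfies
$$\bar f(w)\le\bar\ell(w^\circ)\le1+\delta-\tfrac34t+63t^2\le1+\delta-t/2.\tag{IV.5}$$

In particular, $\bar f_0(w)\le16/15$. By (IV.3), $f_0(w)\le2$ and $|f_0(w)-\bar f_0(w)|\le2\delta$. The inequality $(1-x)_+^2\ge1-2x$ gives $f_0(w)\ge1-W/r$ and $(1+W)_+^2\ge1+2W$. Substituting in (IV.2),
$$\bar f(w)\ge1-2\delta-(1-\hat\pi-2\hat\pi r)\,W/r.$$
The factor in parentheses lies in $(0,1]$. Comparing with (IV.5), we get
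$$\|w\|_1\ge W\ge tr/4.\tag{IV.6}$$

*Step 5: The generalization error.* Since $W>0$ and $\bar f(w)\le1$, (IV.2) gives $\bar f_0(w)\le1$. Thus $f_0(w)\le1+2\delta\le1+2W$, and
$$f(w)-\bar f(w)=(\pi-\hat\pi)\big((1+W)^2-f_0(w)\big)+(1-\hat\pi)\big(f_0(w)-\bar f_0(w)\big)\ge(\pi-\hat\pi)W^2-2\delta.$$
Put $L=64(2K_3+1)/t^2$, an absolute constant. On the event
$$\pi-\hat\pi\ge L\sqrt{\pi/p}=\frac{L}{4r\sqrt p},\tag{IV.7}$$
inequality (IV.6) yields $f(w)-\bar f(w)\ge r/\sqrt p$.

The variable $p\hat\pi$ is binomial, with $\pi\le1/16$ and mean $p\pi\ge1/(16c_0^2)$. By the Berry–Esseen theorem, (IV.7) has probability at least $\Phi(-2L)-Kc_0$, where $\Phi$ is the standard normal distribution function. Choose $c_0$ so that this is at least $\Phi(-2L)/2$.

Conditionally on (IV.7), the events (IV.3) and (IV.4) hold together with probability at least $0.7$. Since $r\ge c_0R_*/3$, both claims follow. ∎
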